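\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{question}{Question}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\Conv}{\operatorname{Conv}}

\begin{document}

\title{Depth and Size of Deep Neural Networks for\\ Finite Elements of Any Order on Arbitrary Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, exactly or within one layer, how deep a network with ReLU and ReLU$^2$ activations must be to represent all Lagrange finite element functions of order $k$ in dimension $d$. The answer is exact for $d\le4$, and for $d=3,4$ it is $\lceil\log_2(k+3)\rceil$ hidden layers. That many layers are necessary for every $d\ge3$, and $\lceil\log_2k\rceil+1$ suffice in every dimension when $k\ge3$. Our networks have $\mathcal O_d(Mk^d)$ nonzero parameters on any simplicial mesh with $M$ elements, with no regularity assumption. They rest on a localization of the linear basis functions and on a new formula for products of piecewise linear functions. As an application, we answer a question of He and Xu for networks of bounded or polylogarithmic depth: $\mathcal O(N)$ parameters suffice for all finite element functions with $N$ degrees of freedom if and only if $d\le2k$. For $d>4k$ they do not suffice at any depth.
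\end{abstract}

\section{Introduction}
An exact description of finite element functions as deep neural networks (DNNs) lets results from numerical analysis pass directly to networks. The linear case was understood first. Networks with the activation ${\rm ReLU}(t)=t_+:=\max\{0,t\}$ compute precisely the continuous piecewise linear (CPwL) functions \cite{arora}, and economical constructions for linear finite elements are given in \cite{hlxz,longo,calegari}. Recently, Brunck, Hertrich, Rue{\ss}, Stade and Yehudayoff \cite{brunck} proved that two hidden layers are enough for every CPwL function in every dimension; see also \cite{zimmermann}.

Elements of higher order need a second activation. Consider the Lagrange space of order $k$ on a mesh in $\R^d$ with $M$ elements, $N$ degrees of freedom, and at most $\tau$ elements at each vertex. The main theorem of He and Xu \cite[Theorem 4.2]{hexu} represents this space with ReLU and ReLU$^2$, using width $\mathcal O_d(\tau)$ and depth $\mathcal O(N\log(2\tau dk))$. Opschoor and Schwab \cite{os} obtained $\mathcal O(N)$ nonzero parameters on shape-regular meshes, with a depth that depends on $d$, $k$ and the shape regularity. Hu, Jin and Xu \cite{hjx} need only two hidden layers, but use a discontinuous activation. Hu and Xu \cite{huxu} allow all of ${\rm ReLU},\dots,{\rm ReLU}^k$ and show that the optimal depth is then $\min\{d,k+1,3\}$. On convex domains their three-layer networks have $\mathcal O_{d,\tau}(N)$ nonzero parameters. If only ReLU and ReLU$^2$ are available, their last layer can be replaced by $\lceil\log_2k\rceil$ layers of multiplications.

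To our knowledge, the state of the art for these two activations is therefore as follows.
\begin{enumerate}
\item $\lceil\log_2k\rceil+2$ hidden layers suffice. Counting degrees shows that $\lceil\log_2k\rceil$ are necessary, and three are necessary if $d\ge3$ and $k\ge2$ \cite{huxu}.
\item $\mathcal O(N)$ parameters suffice when $\tau$ is bounded.
\end{enumerate}
This leaves two problems, the second of which is raised in \cite[Section 6]{hexu}.
\begin{question}
What is the least depth at which ReLU and ReLU$^2$ represent all Lagrange finite element functions of order $k$ in dimension $d$? Are $\mathcal O(N)$ parameters enough on every mesh?
\end{question}

We use the architecture $\Sigma^{1,2}_{n_{1:L}}$ of \cite{hexu}, namely
\begin{equation}\label{eq:dnn}
u^0=x,\qquad [u^j]_i=\sigma^j_i\big([W^ju^{j-1}+b^j]_i\big),\qquad u=W^{L+1}u^L+b^{L+1},
\end{equation}
where $1\le j\le L$, $1\le i\le n_j$ and $\sigma_i^j(t)=\alpha_i^jt_++\beta_i^jt_+^2$.
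\begin{notation}
The \emph{depth} of \eqref{eq:dnn} is $L$. Its \emph{size} is the number of nonzero weights, biases and coefficients $\alpha_i^j,\beta_i^j$. Positive constants $C_d,c_d$ depend only on $d$ and may change from line to line. We put $L(d,k)=\lceil\log_2\kappa(d,k)\rceil$, where
\[
\kappa(d,k)=\begin{cases}
\max\{2,k\},&d=1,\\
\max\{4,k+1\},&d=2,\\
k+\max\{3,k\},&d\ge3,\ k\le d,\\
k+\max\{3,d-1\},&d\ge3,\ k>d.
\end{cases}
\]
\end{notation}

Our main result, Theorem~\ref{thm:main}, represents every Lagrange finite element function with depth $L(d,k)$ and size at most $C_dMk^d$. Neither bound involves $\tau$. For every $k\ge3$ the depth is one or two layers below $\lceil\log_2k\rceil+2$. Theorem~\ref{thm:depth} gives a lower bound which shows that $L(d,k)$ is optimal for $d\le4$, for $k\le4$, and for almost all $k$ in each fixed dimension. In the remaining cases it is at most one layer above the optimum.

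The second problem has a threshold (Theorem~\ref{thm:size}). Size $\mathcal O_d(N)$ suffices if $d\le2k$. If $d>2k$ and the depth is $N^{o(1)}$, the worst-case size grows like a power of $N$ greater than one. For even $d$ and fixed depth it is $N^{d/(2k)}$ up to a logarithmic factor.

Section~\ref{sec:pre} collects notation and a counting lemma. Section~\ref{sec:form} derives the formulations of finite element functions that we need. Section~\ref{sec:rep} turns them into networks and proves the lower bound on depth. Section~\ref{sec:app} compares size with degrees of freedom, and Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:pre}
\paragraph{Simplicial meshes and Lagrange elements.}
A simplicial mesh $\T$ of $\Omega\subset\R^d$ is a finite family of closed $d$-simplices with union $\Omega$, any two of which are disjoint or meet in a common face. We do not assume that $\Omega$ is convex. Let $M=\#\T$, and let $\Delta_j(\T)$ be the set of $j$-dimensional faces. The Lagrange space $V_k(\T)$, $k\ge1$, consists of the continuous functions that are polynomials of degree at most $k$ on each element. Its nodes are the averages of $k$ vertices, not necessarily distinct, of one element. Hence
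\begin{equation}\label{eq:N}
N=\dim V_k(\T)=\sum_{j=0}^d\binom{k-1}{j}\#\Delta_j(\T).
\end{equation}
Let $\phi_v\in V_1(\T)$ be the nodal basis function of a vertex $v$. By \cite[Theorem 3.2]{hexu}, every function in $V_k(\T)$ is a polynomial of degree at most $k$ in the $\phi_v$.

\paragraph{Elements and low-dimensional faces.}
The next lemma adapts Seidel's argument for the asymptotic upper bound theorem \cite{seidel}.
\begin{lemma}\label{lem:count}
Every simplicial mesh satisfies $M\le2\sum_{j<\lceil d/2\rceil}\#\Delta_j(\T)$.
\end{lemma}
\begin{proof}
Fix a direction $\xi$ parallel to no $(d-1)$-face. In an element $T$, the derivatives $\partial_\xi\lambda_v$ of the barycentric coordinates are nonzero and sum to zero. Let $f^\pm$ be the face spanned by the vertices with $\pm\partial_\xi\lambda_v>0$. Moving the barycenter of $f^\pm$ slightly in the direction $\mp\xi$ gives an interior point of $T$. So either face, together with its sign, determines $T$. One of the two has at most $\lceil d/2\rceil$ vertices.
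\end{proof}

\section{New formulations of Lagrange finite element functions on arbitrary meshes}\label{sec:form}
A hidden layer can at most double the polynomial degree, so a factor produced in layer $j$ takes the place of a polynomial of degree $2^j$. This suggests the following bookkeeping.
\begin{definition}
A \emph{block} is a function $\ell_+$ or $\ell_+^2$, of cost $2$, or a function $h_+$ or $h_+^2$, of cost $4$. Here $\ell$ is affine, and $h$ is a linear combination of at most $C_d$ functions of the form $\ell_+$. An \emph{elementary term} is a function $p\pi$, where $p$ is a polynomial and $\pi$ is a product of at most $d$ blocks. Its cost is $\deg p$ plus the costs of the blocks.
\end{definition}

\begin{theorem}\label{thm:form}
Every $u_h\in V_k(\T)$ agrees on $\Omega$ with a sum of at most $C_dM$ elementary terms, each of cost at most $\kappa(d,k)$.
\end{theorem}
The proof has an algebraic part, which controls the cost, and a geometric part, which controls the number of terms.

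\paragraph{A formula for products of piecewise linear functions.}
On a Euclidean space of any dimension, let $\mathcal L$ be the space of linear forms and $\mathcal H$ the span of the functions $\ell_+$ with $\ell\in\mathcal L$. Let $\mathcal G$ be the space of differences of two maxima of finitely many linear forms. Then $\mathcal L\subset\mathcal H\subset\mathcal G$, and $\mathcal G$ is closed under $g\mapsto g_+$ because $(g-g')_+=\max\{g,g'\}-g'$. A product of spaces means the span of the products. Put
\[
\mathcal Q=\mathcal L\mathcal G+\operatorname{span}\{h_+^2:h\in\mathcal H\}.
\]
\begin{theorem}\label{thm:product}
$\mathcal G\mathcal G=\mathcal H\mathcal G=\mathcal Q$.
\end{theorem}
Thus, modulo terms with a linear factor, a product of two functions in $\mathcal G$ needs only two hidden layers. We prepare the proof with two lemmas.

\begin{lemma}\label{lem:spline}
Fix an integer $q\ge1$. Regard $A=\R[X_1^{\pm1},\dots,X_n^{\pm1}]$ as a ring of functions on $(0,\infty)^n$, and let $Z$ be the $A$-algebra generated by the functions $(X_i-X_j)_+^q$. For nonempty $J\subseteq\{1,\dots,n\}$, put $Y_J=\max_{i\in J}X_i$ and $\Pi_J(s)=\prod_{i\in J}(s-X_i)$. If $F\in A[s]$ and $\Pi_J^{q|J|}$ divides $F'=\partial_sF$, then $F(Y_J)\in Z$.
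\end{lemma}
\begin{proof}
We use induction on $m=|J|$. The case $m=1$ is clear, so let $J=\{1,\dots,m\}$ with $m\ge2$. Write $z=s-X_1$, $\xi_i=X_i-X_1$, $\Pi=\Pi_J$ and $\nu=q(m-1)$. By $A$-linearity we may assume $F'=z^a\Pi^q\cdot\Pi^\nu$ with $a\ge0$.

For $b\ge0$ we have $\partial_z(z^b\Pi^{\nu+1})=R_b\Pi^\nu$. Here $R_b$ is homogeneous of degree $b+m-1$ in $(z,\xi_2,\dots,\xi_m)$, and its coefficient of $z^{b+m-1}$ is $b+m(\nu+1)\ne0$. Eliminating leading powers of $z$ gives
\[
z^a\Pi^q=\sum_b c_b'(\xi)R_b+\sum_{b=0}^{m-2}c_b(\xi)z^b,
\]
where $c_b$ is homogeneous of degree $a+mq-b>(m-1)(q-1)$. Every monomial of $c_b$ is therefore divisible by some $\xi_i^q$. Multiplying by $\Pi^\nu$ and integrating, we get
\[
F=c+\Pi^{\nu+1}\sum_bc_b'z^b+\sum_{i=2}^m\xi_i^qF_i,\qquad c\in A,\quad F_i\in A[s],\quad \Pi^\nu\mid F_i'.
\]
Now $\Pi(Y_J)=0$, and
\[
\xi_i^qF_i(Y_J)=(\xi_i)_+^q\,F_i(Y_{J\setminus\{1\}})+(-1)^q(-\xi_i)_+^q\,F_i(Y_{J\setminus\{i\}})
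\]
belongs to $Z$ by induction.
\end{proof}

For $a\in\{0,\dots,q\}^m$ let $\omega_q(a)=\prod_i(-1)^{a_i}\binom q{a_i}$, so that $\sum_a\omega_q(a)U^a=\prod_i(1-U_i)^q$. A \emph{$q$-th difference with $m$ steps} is a function
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_{a\in\{0,\dots,q\}^m}\omega_q(a)\Big(\ell+\sum_{i=1}^ma_i(\ell_i)_+\Big)_+,\qquad \ell,\ell_i\in\mathcal L .
\end{equation}

\begin{lemma}\label{lem:diff}
For every $q\ge1$, the function $\max\{x_1,\dots,x_n\}$ is a linear combination of $q$-th differences with at most $\binom n2$ steps.
\end{lemma}
\begin{proof}
Let $\mathcal W$ be the span of these differences. Taking $m=0$ shows that $\mathcal L\subset\mathcal W$. We prove $g_I:=\max_{i\in I}x_i\in\mathcal W$ by induction on $|I|$. Let $|I|\ge2$ and $K=qn$. For $0\ne b\in\{0,\dots,K\}^I$, put $|b|=\sum_ib_i$ and $\bar x_b=b\cdot x/|b|$. Since $\min_{i\in I}(x_i-\bar x_b)_+=0$, the inclusion--exclusion formula for a minimum gives
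\begin{equation}\label{eq:ie}
\sum_{\emptyset\ne J\subseteq I}(-1)^{|J|}(g_J-\bar x_b)_+=0 .
\end{equation}
Multiply by $\omega_K(b)$ and sum over $b\neq0$. As $g_I\ge\bar x_b$ and $\sum_{b\ne0}\omega_K(b)=-1$, the terms with $J=I$ add up to $\pm g_I$ plus a linear form. It remains to show that each $J\subsetneq I$ contributes an element of $\mathcal W$.

Split $b=(b',b'')$ according to $J$ and $I\setminus J$. If $b''=0$, then $(g_J-\bar x_b)_+=g_J-\bar x_b\in\mathcal W$ by induction. Now fix $b''\ne0$ and put $c=|b''|$, $t=b''\cdot x$. The sum over $b'$ is a multiple of
\begin{equation}\label{eq:S}
\sum_{b'}\frac{\omega_K(b')}{c+|b'|}\Big((c+|b'|)g_J-b'\cdot x-t\Big)_+ .
\end{equation}
Replace the outer ReLU in \eqref{eq:S} by the exponential function, and set $X_i=e^{x_i}$. The result is $e^{-t}F(Y_J)$, where
\[
F(s)=\int_0^sr^{c-1}\prod_{i\in J}(1-r/X_i)^K\,dr .
\]
By Lemma~\ref{lem:spline}, it lies in $Z$. We have $y^q=y_+^q+(-1)^q(-y)_+^q$, $y_+^{2q}=y^qy_+^q$ and $(X_i-X_j)_+=X_j(e^{(x_i-x_j)_+}-1)$. So $Z$ is spanned by functions
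\[
e^\ell\prod_{i=1}^m\big(1-e^{(\ell_i)_+}\big)^q=\sum_a\omega_q(a)\exp\Big(\ell+\sum_{i=1}^ma_i(\ell_i)_+\Big),
\]
where $\ell\in\mathcal L$, $m\le\binom n2$, and each $\ell_i$ is a difference of two coordinates.

We have obtained a linear relation among exponentials. On each open cone given by a strict ordering of the coordinates, all exponents are linear forms. Exponentials of distinct linear forms are linearly independent there, so the coefficients attached to any one form cancel. The relation therefore remains true on the cone when $\exp$ is replaced by ReLU, and it holds everywhere by continuity. This puts \eqref{eq:S} in $\mathcal W$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:diff} contains the theorem of \cite{brunck} that $\mathcal G=\operatorname{span}\{h_+:h\in\mathcal H\}$, and the averaging of \eqref{eq:ie} is modelled on the subdivision of a dilated simplex used there. What we need in addition is that $q$ can be arbitrarily large while the number of steps stays fixed. Integrals like $F$ are known from the theory of quasi-invariants \cite{fv}. The use of the Nullstellensatz below was suggested by \cite{ps}.
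\end{remark}

\paragraph{Proof of Theorem~\ref{thm:product}}
\begin{proof}
Since $h_+^2=h\,h_+$, we have $\mathcal Q\subseteq\mathcal H\mathcal G\subseteq\mathcal G\mathcal G$. For the reverse inclusions we use the identity
\begin{equation}\label{eq:shear}
s_+(t+as)_+=s_+(t+as_+)_+=s_+t_++s\big[(t+as_+)_+-t_+\big],\qquad a,s,t\in\R,
\end{equation}
which is checked separately for $s>0$ and $s\le0$.

\emph{Step 1: $\mathcal H\mathcal G\subseteq\mathcal Q$.} By Lemma~\ref{lem:diff} it suffices to treat $(\ell_0)_+\Lambda$, with $\ell_0\in\mathcal L$ and $\Lambda$ as in \eqref{eq:Lambda} for $q=2$. Put $a_0=1$ and $h_a=\ell+\sum_{i=0}^ma_i(\ell_i)_+$. Modulo $\mathcal Q$, identity \eqref{eq:shear} with $s=\ell_i$ gives
\[
0\equiv h_a\,(h_a)_+\equiv\sum_{i=0}^ma_i(\ell_i)_+\big(h_a-a_i(\ell_i)_+\big)_+ .
\]
Multiply by $\omega_2(a_1,\dots,a_m)$ and sum. For $i\ge1$ the $i$-th term is linear in $a_i$, so the second difference removes it. The term $i=0$ yields $(\ell_0)_+\Lambda\equiv0$.

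\emph{Step 2: the choice of $q$.} For $0\le m'\le m$, put $\rho=m!$ and consider the polynomials
\[
P_j=\prod_{i=1}^m(1-U_iW_i^j)\quad(0\le j\le m),\qquad R=\prod_{i\le m'}(1-U_i^\rho)\prod_{i>m'}(1-W_i^\rho).
\]
At a common complex zero of the $m+1$ polynomials $P_j$, some $i$ satisfies $U_iW_i^j=U_iW_i^{j'}=1$ with $j<j'$. Then $U_i^\rho=W_i^\rho=1$, so $R=0$. By Hilbert's Nullstellensatz, some power $R^q$ lies in the ideal generated by the $P_j$. Taking real parts shows that this also holds over $\R$. Given $n$, fix one $q$ that works for all $m'\le m\le2\binom n2$.

\emph{Step 3: $\mathcal G\mathcal G\subseteq\mathcal H\mathcal G$.} It suffices to treat a product of two maxima of $n$ linear forms. Apply Lemma~\ref{lem:diff} to both, with the above $q$. We are left with products $\Lambda\Lambda'$, where $\Lambda$ is built from $\ell,\ell_1,\dots,\ell_{m'}$ and $\Lambda'$ from $\ell',\ell_{m'+1},\dots,\ell_m$, with $m\le2\binom n2$. Put $y_i=\ell_i/\rho$, and define a linear map on $\R[U,W]$ by
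\[
\Theta(U^aW^b)=(\ell+a\cdot y_+)_+\,(\ell'+b\cdot y_+)_+ ,
\]
where $y_+$ is taken componentwise. Then $\Theta(R^q)=\Lambda\Lambda'$, so it is enough to show $\Theta(U^aW^bP_j)\in\mathcal H\mathcal G$. With $h_E=\sum_{i\in E}(y_i)_+$,
\[
\Theta(U^aW^bP_j)=\sum_{E\subseteq\{1,\dots,m\}}(-1)^{|E|}(\ell+a\cdot y_++h_E)_+\,(\ell'+b\cdot y_++jh_E)_+ .
\]
This sum vanishes wherever some $y_i\le0$, and so does the sum with $a\cdot y$ and $b\cdot y$ in place of $a\cdot y_+$ and $b\cdot y_+$. The two sums are therefore equal everywhere. Each term of the second is $\pm s_+t_+$, with $s,t\in\mathcal H$ and $t-js\in\mathcal L$. By \eqref{eq:shear},
\[
s_+t_+=(t-js)_+\,s_+-s\big[(t-js_+)_+-t_+\big]\in\mathcal H\mathcal G .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:power}
Let $y_1,\dots,y_n$ be affine functions on $\R^d$, and let $1\le n,r\le d$. Then $\max\{0,y_1,\dots,y_n\}^r$ is a sum of at most $C_d$ elementary terms of cost at most $r+\max\{3,r\}$.
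\end{corollary}
\begin{proof}
First treat the $y_i$ as independent variables. The space $\mathcal G$ is spanned by functions $h_+$, of cost $4$. For $r\ge2$, Theorem~\ref{thm:product} gives
\[
\mathcal G^r=\mathcal H^{r-2}\mathcal Q\subseteq\mathcal L\mathcal G^{r-1}+\operatorname{span}\{h_+^2(\ell_1)_+\cdots(\ell_{r-2})_+\}.
\]
The products on the right have cost $2r$, so the cost bound follows by induction on $r$. Fix one resulting identity for each of the finitely many pairs $(n,r)$, and substitute the given affine functions into it.
\end{proof}

\paragraph{A local formula for the linear basis functions.}
The function $\phi_v$ may have arbitrarily many pieces. We split it into parts of bounded complexity, one for each face containing $v$. Elements count as faces.
\begin{lemma}\label{lem:local}
For each face $f$ of $\T$ and each vertex $v$ of $f$ there is a function $\psi_{v,f}$ on $\R^d$ such that
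\begin{enumerate}
\item[(a)] $\psi_{v,f}$ vanishes on every face that does not contain $f$;
\item[(b)] $\sum_{v\in g\subseteq f}\psi_{v,g}=\phi_v$ on $f$, where $g$ runs over faces;
\item[(c)] $\psi_{v,f}$ is a difference of two maxima of at most $C_d$ affine functions.
\end{enumerate}
In particular, $\phi_v=\sum_{f\ni v}\psi_{v,f}$ on $\Omega$.
\end{lemma}
\begin{proof}
We use induction on $\dim f$. Choose an element containing $f$, extend its barycentric coordinates $\lambda_w$ affinely to $\R^d$, and put
\[
\delta=\sum_{w\in f}(-\lambda_w)_++\sum_{w\notin f}|\lambda_w|,\qquad r=\lambda_v-\sum_{v\in g\subsetneq f}\psi_{v,g}.
\]
The function $\delta\ge0$ vanishes exactly on $f$. By (a) and (b) for smaller faces, $r$ vanishes on every proper face of $f$.

Let $f'$ be a face that does not contain $f$. Then $f\cap f'$ is empty or a proper face of $f$, so $r=0$ at every point of $f'$ where $\delta=0$. Cut $f'$ into finitely many polytopes on which $r$ and $\delta$ are affine. For large $K$ we have $|r|\le K\delta$ at their vertices, and hence on $f'$. Take one $K$ for all such $f'$, and define
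\[
\psi_{v,f}=(r-K\delta)_+-(-r-K\delta)_+ .
\]
This vanishes on each $f'$ and equals $r$ on $f$, which gives (a) and (b). It is obtained from affine functions by at most $C_d$ additions, scalings and positive parts, which gives (c).
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:form}}
Step 2 below is the reduction of Wang and Sun \cite{ws}, applied to powers. Powers of maxima also serve as generators in \cite[Theorem 5.1]{huxu}.
\begin{proof}
\emph{Step 1: localization.} Write $u_h$ as a polynomial of degree at most $k$ in the $\phi_v$, and hence in the $\psi_{v,f}$. By Lemma~\ref{lem:local}(a), a monomial vanishes on $\Omega$ unless all of its faces lie in one element. Assign each remaining monomial to such an element. By (c), $u_h$ agrees on $\Omega$ with a sum of $M$ functions, each a polynomial of degree at most $k$ in at most $C_d$ maxima $g_i$ of at most $C_d$ affine functions. It suffices to write one such function as a sum of $C_d$ elementary terms.

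If $g_i=\max_j\ell_j$, then $\prod_j(g_i-\ell_j)=0$. Division by these monic relations does not raise the total degree in $x$ and the $g_i$. It leaves at most $C_d$ terms $p\,g_{i_1}\cdots g_{i_r}$ with $r\le C_d$ and $\deg p+r\le k$. The polarization identity
\[
r!\,t_1\cdots t_r=\sum_{E\subseteq\{1,\dots,r\}}(-1)^{r-|E|}\Big(\sum_{i\in E}t_i\Big)^r
\]
turns them into at most $C_d$ terms $p\,(\max_{j\in J}\ell_j)^r$ with $|J|\le C_d$.

\emph{Step 2: independent gradients.} Suppose that the gradients of the $\ell_j$, $j\in J$, are affinely dependent. Then there are disjoint nonempty sets $J_1,J_2\subset J$ and convex combinations of the $\ell_j$ over $J_1$ and over $J_2$ that differ by a constant. We may assume that the first is not larger. At each point, some $j\in J_1$ then satisfies $\ell_j\le\max_{i\in J_2}\ell_i$. Pairing the sets that differ only in this $j$ shows that
\[
\sum_{E\subseteq J_1}(-1)^{|E|}\Big(\max_{i\in J\setminus E}\ell_i\Big)^r=0 .
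\]
This expresses the term for $J$ through proper subsets. There are at most $C_d$ subsets, so after iterating and collecting terms we may assume that the gradients are affinely independent.

Then $\max_{j\in J}\ell_j=\ell_0+\mu$, where $\ell_0$ is affine, $\mu=\max\{0,y_1,\dots,y_n\}$, $n\le d$, and the affine functions $y_i$ have linearly independent gradients. Considering the cases $\mu=0$ and $\mu>0$ gives
\[
\prod_{i=1}^n(\mu-y_i)=\prod_{i=1}^n(-y_i)_+=:\pi_y,\qquad \mu\,\pi_y=0 .
\]
Divide $p\,(\ell_0+\mu)^r$ by $\prod_i(\mu-y_i)$ as a polynomial in $\mu$. This leaves at most $C_d$ terms of two types:
\[
\text{(I)}\ \ p\,\pi_y,\quad 0\le n\le d,\ \deg p+n\le k;\qquad
\text{(II)}\ \ p\,\mu^r,\quad 1\le r<n\le d,\ \deg p+r\le k .
\]

\emph{Step 3: costs.} A term of type (I) with $n<d$ has cost at most $k+\min\{k,d-1\}\le\kappa(d,k)$. If $n=d$, then $k\ge d$ and the $y_i$ are affine coordinates. Hence
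\begin{equation}\label{eq:split}
p=c+\sum_{i=1}^dy_ip_i,\qquad c\in\R,\quad\deg p_i\le\deg p-1 .
\end{equation}
Since $y_i(-y_i)_+=-(-y_i)_+^2$, we get $d+1$ terms of cost at most $\max\{2d,k+d-1\}\le\kappa(d,k)$.

Type (II) does not occur for $d=1$. For $d\ge3$, Corollary~\ref{cor:power} gives cost at most $k+\max\{3,r\}\le\kappa(d,k)$, because $r\le\min\{k,d-1\}$. For $d=2$ we have $r=1$ and $n=2$, and we use \eqref{eq:split} again. The term $c\mu=c\,(y_2+(y_1-y_2)_+)_+$ has cost $4$. The identity
\[
y_1\mu=(y_1)_+^2+(y_1)_+(y_2-y_1)_+-(-y_1)_+(y_2)_+
\]
and its analogue for $y_2\mu$ reduce the other terms to type (I).
\end{proof}

\section{Representations of Lagrange elements at optimal or nearly optimal depth}\label{sec:rep}
As in \cite{hexu}, four neurons in one layer compute a product:
\begin{equation}\label{eq:mult}
4st=(s+t)_+^2+(-s-t)_+^2-(s-t)_+^2-(t-s)_+^2 .
\end{equation}

\paragraph{Representation of elementary terms.}
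We arrange the multiplications as in the usual proof of Kraft's inequality.
\begin{lemma}\label{lem:eval}
An elementary term $p\pi$ of cost at most $2^L$, $L\ge1$, is computed by a network of depth $L$ and size at most $C_d2^{Ld}$.
\end{lemma}
\begin{proof}
Sort the blocks by decreasing cost. Starting at $0$, assign them consecutive subintervals of $[0,2^L]$ whose lengths equal their costs. These block intervals are dyadic. Let $I$ be a dyadic interval of length $2^j\ge1$ that is not a proper subset of a block interval. Write $\pi_I$ for the product of the blocks in $I$, and $s_I$ for the length of the uncovered part of $I$. We make all functions $\pi_Ix^\alpha$ with $|\alpha|\le s_I$ available as affine combinations of the neurons in layer $j$.

For an uncovered unit interval, these functions are $1$ and the inputs. For a block interval, the only function is the block itself, which is one neuron in layer $1$ or $2$. In the latter case it needs at most $C_d$ further neurons in layer $1$. Any other $I$ has halves $I',I''$ of the admitted kind, with $s_I=s_{I'}+s_{I''}$. So each $\pi_Ix^\alpha$ is a product of two functions available in layer $j-1$, and \eqref{eq:mult} applies.

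Intervals of equal length that contain no block can share their neurons. Thus layer $j$ serves at most $d+1$ intervals, with at most $(2^j+1)^d$ functions each. Every neuron has at most $C_d$ nonzero incoming weights. Finally, $p\pi$ is a linear combination of the functions for $I=[0,2^L]$.
\end{proof}

\paragraph{Representation of finite element functions.}
\begin{theorem}\label{thm:main}
Let $d,k\ge1$, and let $\T$ be any simplicial mesh of $\Omega\subset\R^d$ with $M$ elements. Every $u_h\in V_k(\T)$ agrees on $\Omega$ with a network in $\Sigma^{1,2}_{n_{1:L}}$ of depth $L=L(d,k)$ and size at most $C_dMk^d$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:eval} to each term in Theorem~\ref{thm:form}, place the networks side by side, and add their outputs. The size bound follows from $2^L<2\kappa(d,k)\le8k$.
\end{proof}

\paragraph{A lower bound for the depth.}
Let $\T_0$ be the mesh of $[-1,1]^d$ cut out by the hyperplanes $x_i=0$ and $x_i=\pm x_j$, $i\ne j$.
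\begin{theorem}\label{thm:depth}
Suppose that every function in $V_k(\T_0)$ is represented by a network \eqref{eq:dnn} of depth $L$ and arbitrary widths. Then $L\ge L(d,k)$ if $d\le2$, and $L\ge\lceil\log_2(k+3)\rceil$ if $d\ge3$.
\end{theorem}

For $d\ge3$ the obstruction is $z^{k-1}\max\{0,x,y\}$. Hu and Xu \cite{huxu} used this function with $k=2$, and its directional derivatives along the $z$-axis, to exclude two hidden layers. We attach to these derivatives a polynomial whose degree can be controlled at every depth.

Order the field $\mathbb K=\R(z)$ by the sign of a rational function for small $z>0$. Let $F(x,y,z)$ be computed by a network, and let $w\in\mathbb K^2$. Define $F_0$ and $F_1(w)$ in $\mathbb K$ by requiring, for each sufficiently small $z>0$, that
\[
F(tw(z),z)=F_0+tF_1(w)+o(t)\qquad(t\downarrow0).
\]
These elements exist by induction over the layers. They depend linearly on $F$, and the chain rule gives $(F_+)_0=(F_0)_+$, $(F_+^2)_0=(F_0)_+^2$ and
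\begin{equation}\label{eq:rules}
(F_+^2)_1=2(F_0)_+F_1,\qquad
(F_+)_1=\begin{cases}F_1,&F_0>0,\\(F_1)_+,&F_0=0,\\0,&F_0<0.\end{cases}
\end{equation}
In particular, $G^\pm(s):=F_1(\pm(s,1))$ are continuous piecewise affine functions of $s\in\mathbb K$ with finitely many breakpoints. Let $\mathcal J(F)$ be the sum of the jumps in slope of $G^+-G^-$ over those breakpoints $s$ for which $s(z)\to0$ as $z\to\infty$. Then $\mathcal J$ is linear, and it depends only on the restriction of $F$ to $[-1,1]^3$.

\begin{lemma}\label{lem:deg}
Let $F$ be computed at depth $j\ge0$, and put $D=2^j$. Then $F_0$, the slopes of $G^\pm$, the jumps of these slopes, and $\mathcal J(F)$ are polynomials in $z$ of degrees at most $D$, $D-1$, $D-2$ and $D-4$, respectively. A negative bound means that the polynomial is zero.
\end{lemma}
\begin{proof}
This is clear for $j=0$. Assume it for $F$. By linearity, it suffices to prove it for $F_+^2$ and $F_+$, with $2D$ in place of $D$. For $F_+^2$, and for $F_+$ when $F_0\ne0$, it is immediate from \eqref{eq:rules}.

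Let $F_0=0$. Each slope of $(G^\pm)_+$ is zero or a slope of $G^\pm$. So the new slopes, their jumps and $\mathcal J(F_+)$ all have degree at most $D-1$. This proves every claim except the bound on $\mathcal J(F_+)$ for $D=1,2$. If $D=1$, then $G^-=-G^+$ is affine. Hence $(G^+)_+-(G^-)_+=G^+$ and $\mathcal J(F_+)=0$.

If $D=2$, we must show that the coefficient of $z$ in $\mathcal J(F_+)$ vanishes. By \eqref{eq:rules},
\[
F_1(w)=z(a_1w_1+a_2w_2)+h(w),
\]
where $a_1,a_2\in\R$ and $h\in\mathcal H$ has real coefficients. So every piece of $G^\pm$ has the form $(\pm a_1z+c)s+(\pm a_2z+c')$ with $c,c'\in\R$. The coefficient of $z$ in the slope of $(G^+)_+-(G^-)_+$ is $a_1\chi$, where
\[
\chi=\mathbf 1_{\{G^+>0\}}+\mathbf 1_{\{G^->0\}} .
\]
We may assume $a_1\ne0$. Then no piece of $G^\pm$ is constant, and $\chi$ jumps only at the finitely many zeros of $G^\pm$. Each of these zeros tends to $-a_2/a_1$ as $z\to\infty$. Hence $\mathcal J$ counts either none of the jumps of $\chi$ or all of them. The sum of all jumps is zero, because on both unbounded intervals $\chi$ equals the number of positive elements among $F_1(1,0)$ and $F_1(-1,0)$.
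\end{proof}

\paragraph{Proof of Theorem~\ref{thm:depth}}
\begin{proof}
Let $d\ge3$ and $F=z^{k-1}\max\{0,x,y\}\in V_k(\T_0)$. Set any further inputs of the network to zero. We have $G^+=z^{k-1}\max\{s,1\}$ and $G^-=z^{k-1}(-s)_+$, so $\mathcal J(F)=-z^{k-1}$. Lemma~\ref{lem:deg} gives $k-1\le2^L-4$.

For $d\le2$ we add unused inputs. If $d=2$, the function $\max\{0,x,y\}$ forces $L\ge2$ as above, and the jump in slope for $z^{k-1}x_+$ forces $k-1\le2^L-2$. If $d=1$, the function $z^k$ forces $k\le2^L$, and $z_+$ forces $L\ge1$.
\end{proof}

\begin{remark}
The two theorems differ by at most one layer, since $\kappa(d,k)\le2(k+3)$. They agree for all $k$ when $d\le4$. They agree for all $d$ when $k\le4$, and when $2^j-2\le k\le2^j$ for some $j\ge3$. For $k>d\ge5$ they agree unless $2^j-d+2\le k\le2^j-3$ for some $j$.
\end{remark}

\section{An application to the number of parameters per degree of freedom}\label{sec:app}
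Fix $d$ and $k$. Let $S(n,L)$ be the least $S$ such that, on every mesh in $\R^d$ with $N\le n$, every function in $V_k(\T)$ is represented with depth at most $L$ and size at most $S$. Put
\[
\gamma=\frac d2\quad(d\text{ even}),\qquad\gamma=\frac{d-1}2+\frac2{d+1}\quad(d\text{ odd}).
\]
\begin{theorem}\label{thm:size}
Let $L\ge L(d,k)$.
\begin{description}
\item[If $d\le2k$,] then $S(n,L)\le C_dn$.
\item[If $d>2k$,] then for all $n\ge C_d$,
\[
c_d\max\Big\{\frac{n^{\gamma/k}}{L(L+\log n)},\ n^{\gamma/(2k)}\Big\}\le S(n,L)\le C_d\,n^{\lceil d/2\rceil/k}.
\]
The lower bound already holds for meshes of convex polytopes.
\end{description}
\end{theorem}
If $d>2k$, then $\gamma>k$, so linear size is impossible at depth $n^{o(1)}$. If $d>4k$, then $\gamma>2k$, so it is impossible at any depth. The reason is that the network has to encode the connectivity of the mesh, which can carry far more information than there are degrees of freedom.

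\paragraph{Many meshes on few vertices.}
We use two standard facts \cite[Chapters 2 and 4]{drs}.

First, let $\mathcal A$ be a finite set that affinely spans $\R^d$, with heights $\eta:\mathcal A\to\R$. The \emph{contact set} of an affine function $\alpha\le\eta$ is $\{a\in\mathcal A:\alpha(a)=\eta(a)\}$. The convex hulls of the contact sets form a polyhedral subdivision of $\Conv\mathcal A$, which can be refined to a simplicial mesh without new vertices.

Second, call a set $Z$ of $d+2$ points a \emph{circuit} if its affine dependence is unique up to scaling and has no zero coefficient. The signs of the coefficients split $Z$ into $Z^+$ and $Z^-$. All proper faces of $\Conv Z$ are simplices, and $\Conv Z$ has two triangulations with vertices in $Z$. One has $\Conv Z^+$ as a face, the other has $\Conv Z^-$, and neither subdivides a proper face of $\Conv Z$.

For odd $d$, the next lemma is a version of \cite[Theorem 5.6]{nsw}. For even $d$, its exponent is the one in Kalai's count of triangulated spheres \cite{kalai}. We give explicit coordinates for both cases.
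\begin{lemma}\label{lem:circuits}
For $d\ge3$ and $\nu\ge C_d$, there is a set of at most $\nu$ points in $\R^d$, with heights, that has at least $c_d\nu^\gamma$ circuits among its contact sets.
\end{lemma}
\begin{proof}
Let $e_1,\dots,e_m$ be the standard basis of $\R^m$, and let $q$ be a large integer.

Let $d=2m-2$. We work in $\{(\lambda,y)\in\R^m\times\R^{m-1}:\sum_i\lambda_i=1\}$. Choose vectors $\bar e_1,\dots,\bar e_m$ that span $\R^{m-1}$ and sum to zero. Take the points $a_{i,j}=(e_i,j\bar e_i)$, for integers $|j|\le mq$, with heights $j(j-1)/2$. Let $J_1,\dots,J_{m-1}\in\{1,\dots,q\}$ and $J_m=-\sum_{i<m}J_i$. Since $\sum_iJ_i=0$, there is an affine function with $\alpha(a_{i,j})=J_ij-J_i(J_i+1)/2$. It satisfies
\[
(\eta-\alpha)(a_{i,j})=(j-J_i)(j-J_i-1)/2\ge0 .
\]
Its contact set has $2m=d+2$ points, whose only dependence is $\sum_i(a_{i,J_i+1}-a_{i,J_i})=0$. We get $q^{m-1}$ circuits from at most $C_dq$ points.

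Let $d=2m-1$. We work in $\{(\lambda,y)\in\R^m\times\R^m:\sum_i\lambda_i=1\}$. Put
\[
s=q^{m-1},\qquad\Gamma=\{3s,6s,\dots,3qs\},\qquad\Xi=\{c+\sqrt j:c\in\Gamma,\ j=0,\dots,s\}.
\]
For each midpoint $t$ of two consecutive elements of $\Xi$ and each $i$, take the point $(e_i,te_i)$ with height $t^2-\operatorname{dist}(t,\Xi)^2$. For each $c\in\Gamma^m$, take the point $b_c=\frac1m\sum_i(e_i,c_ie_i)$ with height $(\|c\|^2-s)/m$. Given $c\in\Gamma^m$ and positive integers $j_i$ with sum $s$, put $\sigma_i=c_i+\sqrt{j_i}$ and $\alpha(\lambda,y)=\sum_i(2\sigma_iy_i-\sigma_i^2\lambda_i)$. Then
\[
(\eta-\alpha)(e_i,te_i)=(t-\sigma_i)^2-\operatorname{dist}(t,\Xi)^2,\qquad(\eta-\alpha)(b_{c'})=(\|c'-\sigma\|^2-s)/m .
\]
Both are nonnegative. The first vanishes only at the two midpoints adjacent to $\sigma_i$, and the second only for $c'=c$. The $2m$ contact points of the first kind are affinely independent. With respect to them, $b_c$ has no zero barycentric coordinate, because both midpoints adjacent to $\sigma_i$ exceed $c_i$. We get $q^m\binom{s-1}{m-1}\ge c_d(q^m)^{m-1+1/m}$ circuits from at most $C_dq^m$ points.

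In both cases, take the largest $q$ that gives at most $\nu$ points.
\end{proof}

\paragraph{Counting networks.}
By a consequence of Warren's theorem (see \cite{gj}), $m\ge1$ real polynomials of degree at most $D\ge1$ in $S$ variables take at most $(8eDm)^S$ sign patterns in $\{-,0,+\}^m$. The next lemma applies it in the manner of \cite{gj,bmm}.
\begin{lemma}\label{lem:vc}
Let $z_1,\dots,z_B\in\R^d$ and $\theta_1,\dots,\theta_B\in\R$, and let $L\ge1$ and $2\le S\le B$. Suppose that the networks $F$ of depth at most $L$ and size at most $S$ realize all $2^B$ patterns $(\mathbf 1_{\{F(z_i)>\theta_i\}})_{i\le B}$. Then
\[
B\le C_dSL(L+\log B)\qquad\text{and}\qquad B\le C_dS(S+\log B).
\]
\end{lemma}
\begin{proof}
Delete the neurons whose activation is zero, and replace a constant network by a single bias. At most $S$ hidden neurons remain, in at most $S$ layers. There are at most $2^S(S+d+3)^{2S}$ choices for the widths and the positions of the nonzero parameters. Fix one, and regard the parameters as $S$ variables.

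Suppose that the signs of the preactivations in the layers before $j$ are fixed at all $z_i$. Then the preactivations of layer $j$ at these points are at most $BS$ polynomials. Their degrees satisfy $D_1\le1$ and $D_{j+1}\le2D_j+2$, so $D_j\le2^{j+1}$. Proceeding layer by layer, and ending with $F(z_i)-\theta_i$, we find at most $(8e\,2^{L+2}BS)^{S(L+1)}$ patterns.

Alternatively, list these polynomials for every $z_i$ and every possible set of active neurons. There are at most $B(S+1)2^S$ of them, of degree at most $2^{S+2}$, and their signs determine the pattern. This gives at most $(8e\,2^{2S+2}B(S+1))^S$ patterns. Taking logarithms in the two counts proves the lemma.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:size}}
\begin{proof}
Let $d\le2k$. If $k>d$, then \eqref{eq:N} gives $N\ge\binom{k-1}dM\ge c_dk^dM$. If $k\le d$, then $k^d\le C_d$, and Lemma~\ref{lem:count} with \eqref{eq:N} gives $M\le2N$. In both cases Theorem~\ref{thm:main} yields size at most $C_dN$.

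Let $d>2k$. For $j<k$ we have $\#\Delta_j(\T)\le N$. By the Kruskal--Katona theorem \cite[Problem 13.31]{lovasz}, a family of $(j+1)$-sets, $j\ge k$, that contain altogether at most $N$ different $k$-sets has $\mathcal O_j(N^{(j+1)/k})$ members. Lemma~\ref{lem:count} now gives $M\le C_dN^{\lceil d/2\rceil/k}$, and Theorem~\ref{thm:main} gives the upper bound.

For the lower bound, apply Lemma~\ref{lem:circuits} with $\nu=\lfloor n^{1/k}\rfloor$. We obtain a set $\mathcal A$ with contact circuits $Z_1,\dots,Z_B$, where we may take $c_dn^{\gamma/k}\le B\le n^{\gamma/k}$. Refine the subdivision to a mesh without new vertices. The proper faces of the cells $\Conv Z_i$ are simplices, so they stay intact. We may therefore put either of the two triangulations into each of these cells, independently. Each of the resulting $2^B$ meshes of $\Conv\mathcal A$ has $N\le\nu^k\le n$.

Choose $\zeta:\mathcal A\to\R$ that is not affine on any $Z_i$. This excludes only finitely many hyperplanes in $\R^{\mathcal A}$. Let $z_i$ be the common point of $\Conv Z_i^+$ and $\Conv Z_i^-$. On each of our meshes, the linear interpolant of $\zeta$ lies in $V_1(\T)\subseteq V_k(\T)$. Its value at $z_i$ is one of two distinct numbers, according to the triangulation chosen for $Z_i$. With $\theta_i$ between these numbers, all $2^B$ patterns occur. So either $S(n,L)\ge B$, or Lemma~\ref{lem:vc} applies and gives both lower bounds.
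\end{proof}

\begin{remark}
The order $N$ for $d\le2k$ is optimal on every mesh. Indeed, the nodal values of networks of size $S<N$ lie in finitely many locally Lipschitz images of $\R^S$, which form a null set in $\R^N$. The order $N$ is also attained if zero weights are counted. To see this, evaluate the terms of Theorem~\ref{thm:form} one after another, using Horner's rule and carrying $x$ and the partial sum along. This gives width $C_d$ and depth $C_dMk^d$.
\end{remark}

\section{Concluding remarks}\label{sec:end}
Lagrange finite element functions on an arbitrary simplicial mesh are ReLU--ReLU$^2$ networks whose size is linear in the number of elements. The depth of our networks does not depend on the mesh. It is optimal in dimensions one to four and within one layer of optimal in all others. At such depths, size linear in the number of degrees of freedom is possible exactly when $d\le2k$.

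Several points are not settled here. A gap of one layer remains for some $k$ when $d\ge5$, the first case being $d=k=5$. For odd $d>2k$ the exponents in Theorem~\ref{thm:size} do not match, and for $2k<d\le4k$ we do not know whether very deep networks can achieve size $\mathcal O(N)$. Finally, we have not estimated the constants $C_d$ or the magnitude of the weights, and both would matter in computations.

\end{document}
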